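\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\SE{\operatorname{SE}}
\def\Re{\operatorname{Re}}
\def\ii{\mathrm{i}}
\def\imu{_\mathrm{imu}}

\begin{document}

\title{\bf Structure and Motion from Three Continuously Tracked Landmarks:\\ A Right-Angle Threshold for Vision-Aided Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few unknown landmarks can determine the trajectory of a calibrated camera up to a similarity. Counting equations gives four, since each image of three landmarks adds six measurements and six unknowns. We show that in continuous time the answer is three. For every triangle, and every convex field of view wider than $90^\circ$, there is a non-empty $C^1$-open set of trajectories whose noise-free bearings determine both the triangle and the differentiable camera trajectory. The threshold is exact: with a field of view of at most $90^\circ$, no trajectory of finite duration that keeps the landmarks visible and unoccluded has this property. For any field of view, if attitude is known to within a motion-dependent tolerance, two generic crossings of the danger cylinder determine the shape of the triangle, with error at most linear in the bearing error. As a consequence, three is the least number of landmarks for which the parametrization of indistinguishable visual-inertial trajectories used by Hernandez, Tsotsos and Soatto can be exhaustive when the biases drift at a rate below a known positive bound.
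\end{abstract}

\section{Introduction}

We study the number of landmarks needed in vision-aided inertial navigation when the sensor biases drift. Hernandez, Tsotsos and Soatto \cite{HTS} analyze this model in two steps. Vision first reduces the indistinguishable trajectories to a finite-dimensional family, described by a similarity and a camera-to-body alignment. Bounds on the bias rates then confine the parameters of that family. They call a motion \emph{sufficiently exciting} if the first step succeeds, and they assert that such motions exist for $N\ge4$ generic landmarks \cite[Definition 1, Claim 4]{HTS}. Their statement on groups of features \cite[Claim 6]{HTS} allows groups of three, again under sufficient excitation. This leaves open whether any motion is sufficiently exciting for three landmarks.

One would expect not. Three bearings are just enough to locate a camera relative to a \emph{known} triangle, so a wrong triangle should merely lead to a wrong trajectory. But this reasoning treats the images one at a time. The poses must also fit together into a continuous curve, and this can fail where two solutions of the pose problem meet. For a single image that is an exceptional event. For a moving camera it happens whenever the optical center crosses a certain cylinder, and a small perturbation does not remove a crossing.

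\emph{Our first contribution is to show that three landmarks can determine structure and motion, on an open set of trajectories, exactly when the field of view exceeds a right angle} (Claim \ref{c:main}). Here the field of view is convex, and the landmarks are tracked without noise or occlusion over a finite time interval. Uniqueness is global, and uses no motion model or inertial data.

\emph{Our second contribution is a local criterion, valid for any field of view.} Two generic crossings determine the shape stably among solutions with approximately correct attitude, while fewer do not (Claims \ref{c:two} and \ref{c:few}). We deduce that the four landmarks of \cite{HTS} can be lowered to three for suitable motions. They cannot be lowered to two, even with the help of inertial sensors whose biases drift arbitrarily slowly (Claim \ref{c:imu}).

\subsection*{Related work}

Four points in three views is the smallest point configuration in the theory of calibrated perspective reconstruction \cite{HN,QTM,NS}. The dimension counts that exclude three points can be found in \cite{KR,PLMP}. They concern finitely many generic views, and our results do not contradict them. Three points do constrain structure under orthographic projection \cite{HB}, where a view has only five unknowns. Fewer points can also suffice with inertial sensors whose biases are absent or constant \cite{Mar}, because the trajectory then depends on finitely many parameters. We know of no earlier result giving uniqueness from three unknown points for an open set of perspective camera motions.

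The closest work concerns the perspective three-point problem, in which the triangle is known. It generically has at most four solutions \cite{Har}, and it is singular on the danger cylinder \cite{Tho}. Rieck \cite{Rie} found that a deltoid governs its repeated solutions for distant cameras; see also \cite{RW,WHZ}. We borrow his normalization of the triangle, and the map $z^2+\bar z$ used below is a rescaling of the deltoid map $z^2-2\bar z$ of \cite{RW,Bow}. What we add is the use of this singularity to identify an unknown triangle. Singular configurations have been used in a similar spirit to calibrate parallel manipulators \cite{Last}. Our mean-value argument at a crossing is a relative of the averaging technique of rigidity theory \cite{CW}.

\subsection{Notation}

The camera pose is $g(t)=(R(t),T(t))\in\SE(3)$, for $t$ in a compact interval $J=[0,t_f]$. As in \cite{HTS}, $\sigma(g)=(R,\sigma T)$. The landmarks $X=(X_i)$ are static. Their camera coordinates, ranges and bearings are
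\[
Y_i=g^{-1}X_i=R^T(X_i-T),\qquad Z_i=\|Y_i\|,\qquad y_i=Y_i/Z_i .
\]
Unless stated otherwise, $X$ is a \emph{triangle}, meaning a labeled non-collinear triple. Its \emph{shape} is its similarity class. Appendix \ref{s:def} defines a smooth coordinate $m\in\CC$ on shapes. In the claims it is centered at the true shape, so that $|m(\tilde X)|$ measures the shape error of $\tilde X$.

\subsection{Imaging model}

The \emph{field of view} $\F$ is an open convex cone that lies in front of the camera and contains the optical axis. It is \emph{wide} if it contains two vectors with negative inner product. For a centered rectangular image, this means that the diagonal field of view exceeds $90^\circ$. A pose is \emph{admissible} if all $Y_i$ lie in $\F$ and the bearings are distinct, so that no landmark hides another. An admissible trajectory is a continuous path of admissible poses.

\begin{defn}
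An \emph{alternative} to $(X,g)$ is a pair $(\tilde X,\tilde g)$, with $\tilde X$ static and $\tilde g$ continuous, such that
\[
\tilde g^{-1}(t)\tilde X_i=d_i(t)Y_i(t),\qquad d_i(t)>0,\qquad\text{for all $i$ and $t$.}
\]
It is \emph{trivial} if $\tilde X_i=\sigma\,\bar gX_i$ and $\tilde g=\sigma(\bar gg)$ for constants $\sigma>0$ and $\bar g\in\SE(3)$. A differentiable trajectory is \emph{sufficiently exciting} if all its differentiable alternatives are trivial.
\end{defn}

This is the notion of \cite{HTS}, with positivity of depths made explicit.

The \emph{danger cylinder} is the union of the lines, called \emph{generators}, that are normal to the plane of $X$ and meet its circumcircle. A trajectory \emph{crosses} the cylinder at an interior time if $T$ lies strictly on one side just before and strictly on the other side just after. A $C^1$ trajectory is \emph{transversal} if $\dot T$ has a non-zero normal component whenever $T$ is on the cylinder.

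\subsection{Sensor model}

The body pose is $g_b=(R_b,T_b)=g\,g_{cb}$, where the alignment $g_{cb}=(R_{cb},T_{cb})$ is constant and unknown. We use the noise-free inertial model of \cite{HTS},
\begin{equation}\label{e:imu}
\dot R_b=R_b\widehat\omega,\qquad \omega=\omega\imu-\omega_b,\qquad
\ddot T_b=R_b(\alpha\imu-\alpha_b)+\gamma ,
\end{equation}
with known gravity $\gamma$ and unknown biases subject to
\begin{equation}\label{e:drift}
\|\dot\alpha_b\|,\ \|\dot\omega_b\|,\ \|\ddot\omega_b\|\le\epsilon .
\end{equation}
The indistinguishable set $\I_\epsilon$ consists of all $(\tilde X,\tilde g_b,\tilde g_{cb})$ that reproduce the bearings and satisfy \eqref{e:imu}--\eqref{e:drift}, for the same inertial measurements and some biases.

\section{Analysis of the model}

We begin with vision alone. All proofs are in the appendix.

\begin{claim}[Three Landmarks]\label{c:main}
Let $X$ be any triangle.
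\begin{enumerate}
\item[(a)] If $\F$ is wide, there are an admissible path $(R^0,T^0):[0,1]\to\SE(3)$ and $\eta>0$ with the following property. Let $g$ be an admissible trajectory such that, for some continuous $\tau:[0,1]\to J$,
\begin{equation}\label{e:tube}
\|T(\tau(s))-T^0(s)\|<\eta\qquad\text{for all }s\in[0,1].
\end{equation}
Then in every alternative $\tilde X$ is similar to $X$. If $g$ is also $C^1$ and transversal, it is sufficiently exciting. In particular, the sufficiently exciting trajectories contain a non-empty $C^1$-open set.
\item[(b)] If $\F$ is not wide, every admissible trajectory $g$ has a continuum of alternatives, each as smooth as $g$, whose triangles are pairwise dissimilar.
\end{enumerate}
\end{claim}

Condition \eqref{e:tube} only asks that the camera follow a certain route approximately, at any speed, during some part of its motion. The alternatives in (b) are thin isosceles triangles, with two landmarks near the camera and the third far away. Approximate knowledge of attitude removes them, and a much simpler route then suffices.

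\begin{claim}[Two Crossings]\label{c:two}
Let $\F$ be any field of view. Let $g$ be an admissible trajectory that crosses the danger cylinder on two distinct generators, and suppose that $T(J)$ is not contained in a plane through two landmarks. There are $\eta,C>0$, depending on $X$ and $g$, with the following property. Let $(\tilde X,\tilde g)$ be a static triple and a continuous trajectory, with bearings $\tilde y_i$, such that for all $i$ and $t$
\begin{equation}\label{e:close}
\|\tilde y_i(t)-y_i(t)\|\le\delta\le\eta,\qquad
\|\tilde R(0)^T\tilde R(t)-R(0)^TR(t)\|\le\eta .
\end{equation}
Then
\[
|m(\tilde X)|\le C\delta .
\]
If moreover $\delta=0$, $g$ is $C^1$ and transversal, and $\tilde g$ is differentiable, then $(\tilde X,\tilde g)$ is trivial.
\end{claim}

The attitude error has to be below a tolerance, but it does not enter the bound. The claim also applies to sampled images. Suppose that both sets of bearings have second derivatives bounded by $K$, and agree within $\delta_0$ at the times $0,\Delta,2\Delta,\dots,t_f$. Linear interpolation shows that we may take $\delta=\delta_0+K\Delta^2/4$, provided this is at most $\eta$.

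The number of crossings cannot be reduced.

\begin{claim}[Fewer Crossings]\label{c:few}
Let $g$ be a $C^\infty$ admissible transversal trajectory that meets the danger cylinder $k\le1$ times, and not at an endpoint of $J$. Then $(X,g)$ belongs to a $C^\infty$ family of alternatives whose shapes regularly parametrize a submanifold of dimension $2-k$.
\end{claim}

We now add the inertial measurements. The sensitivity bounds of \cite[Claim 1]{HTS} are stated for those elements of $\I_\epsilon$ that have the form
\begin{equation}\label{e:form}
\tilde X_i=\sigma\,g_BX_i,\qquad \tilde g_b=\sigma(g_Bg_bg_A),\qquad \tilde g_{cb}=\sigma(g_{cb}g_A),
\end{equation}
with constant $\sigma,g_A,g_B$. Such a transformation preserves the image of every static point, so no additional unknown landmark can rule it out. The question is when $\I_\epsilon$ contains nothing else.

\begin{claim}[Landmarks under Bias Drift]\label{c:imu}
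Let $\epsilon>0$. Suppose that the true motion is $C^\infty$ and admissible, and that the true biases satisfy \eqref{e:drift} with $\epsilon/2$ in place of $\epsilon$.
\begin{enumerate}
\item[(a)] With three landmarks and a transversal camera trajectory as in Claim \ref{c:main}(a), every element of $\I_\epsilon$ has the form \eqref{e:form}. For a transversal trajectory as in Claim \ref{c:two}, the same holds for every element with
\begin{equation}\label{e:prior}
t_f\Bigl(\|\tilde R_{cb}-R_{cb}\|\sup_J\|\omega\|+\|\tilde\omega_b(0)-\omega_b(0)\|+\epsilon t_f\Bigr)\le\eta .
\end{equation}
\item[(b)] With three landmarks and a trajectory as in Claim \ref{c:few}, there are $c,\epsilon_0>0$, depending only on $X,g,g_{cb}$, such that for $\epsilon\le\epsilon_0$ some element of $\I_\epsilon$ has $|m(\tilde X)|\ge c\epsilon$.
\item[(c)] With at most two landmarks, whatever the motion and the field of view, $\I_\epsilon$ contains an infinite-dimensional family of elements that are not of the form \eqref{e:form}.
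\end{enumerate}
\end{claim}

\section{A worked example}

Place the landmarks on the unit circle of a horizontal plane. Let a downward-looking camera fly in a straight line over the center, so that $T(t)=((t-2)u,h)$, where the horizontal unit vector $u$ is parallel to no side of the triangle. For any field of view, the flight is admissible on $[0,4]$ once the height $h$ is large enough. It is skew to all three sides, and it crosses the cylinder at $t=1$ and $t=3$.

If the flight stops before $t=1$, every nearby shape explains the images. If it stops between the crossings, a curve of shapes still does. In both cases, a small bias drift bound $\epsilon$ leaves a shape error of at least $c\epsilon$. If the flight continues past $t=3$, only the true shape remains among the solutions satisfying \eqref{e:prior}. Yet any finite set of images from this flight, taken off the cylinder, is compatible with every nearby shape, by Lemma \ref{l:cyl} and the inverse function theorem.

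\section{Discussion}

We have shown that the visual step in the analysis of \cite{HTS} can succeed with three landmarks and never with two, and that with three it requires a field of view wider than a right angle. The information missed by equation counting comes from the danger cylinder, which pose estimation normally seeks to avoid. Our proofs do not rely on the estimates of \cite{HTS}.

The route in Claim \ref{c:main}(a) is assembled by compactness, and we give no bound on its length or on the width $\eta$. Claim \ref{c:two} covers simple motions and noisy data, but it needs an attitude reference, and its constants depend on the motion. We report no experiments.

\appendix
\section{Proofs}

\subsection{Definitions}\label{s:def}

Identify $\RR^3$ with $\CC\times\RR$. Every triangle is similar to a \emph{reference triple} $x=(x_1,x_2,x_3)$ of distinct unit complex numbers with $x_1x_2x_3=1$. Put $e=x_1+x_2+x_3$. The $x_i$ are the roots of $u^3-eu^2+\bar eu-1$, so
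\begin{equation}\label{e:sq}
x_i^2=ex_i-\bar e+\bar x_i .
\end{equation}

Let $Y$ be a triple of points, not all equal. The affine map that sends each $x_i$ to $Y_i$ has a linear part of the form
$Au=(au+b\bar u,\ 2\Re(\bar\zeta u))$,
where $a,b,\zeta\in\CC$ depend real-linearly on $Y$. Define
\begin{equation}\label{e:m}
m(Y)=\frac{\bar ab+\zeta^2}{|a|^2+|b|^2+2|\zeta|^2}.
\end{equation}
Then $\|Au\|^2$ is a positive multiple of $|u|^2+2\Re(m\bar u^2)$. Hence two triples are similar exactly when they have the same $m$. Triangles correspond to $|m|<1/2$, and $m=0$ is the shape of $x$. We take $x$ similar to $X$, except in Lemmas \ref{l:far} and \ref{l:other}.

The vectors $(1,1,1)$, $(\Re x_i)$ and $(\operatorname{Im}x_i)$ form a basis of $\RR^3$. Therefore
\begin{equation}\label{e:chart}
d_i=\kappa\,\bigl(1+2\Re(\bar zx_i)\bigr)
\end{equation}
defines an affine chart $z\in\CC$ on the projective plane of depth factors $[d_1:d_2:d_3]$. Its origin is $[1:1:1]$.

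We use two facts repeatedly. First, a path of triangles $Y(t)$ of constant shape can be \emph{realized} by a camera. Rescale each $Y(t)$ about the origin to make it congruent to a fixed triangle $X'$. There is then a unique $g'(t)\in\SE(3)$ with $g'(t)Y_i(t)=X_i'$, and it depends smoothly on $Y(t)$ and $X'$.

Second, an alternative with $d_1=d_2=d_3$ at all times is trivial. The common value is the constant $\sigma=\|\tilde X_1-\tilde X_2\|/\|X_1-X_2\|$, and $\tilde X_i=\sigma\bar gX_i$ for some $\bar g$. The inverses of $\tilde g$ and $\sigma(\bar gg)$ agree on the triangle $\tilde X$, so they are equal.

\subsection{Preliminary claims}

Choose spatial coordinates and units so that $X_i=(x_i,0)$, and write $T=(P,h)$. The danger cylinder is $|P|=1$. For small $z$, let $H(z,T)$ be the value of $m$ on the triple $(1+2\Re(\bar zx_i))(X_i-T)$. The next lemma contains the classical singularity condition \cite{Tho}.

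\begin{lemma}\label{l:cyl}
We have $H(0,T)=0$ and $D_zH(0,T)u=\bar u-Pu$. This real-linear map has determinant $|P|^2-1$. For $|P|=1$ its range is the line $\Lambda(P)=\ii\sqrt P\,\RR$, and distinct $P$ give distinct lines.
\end{lemma}
\begin{proof}
Expanding with \eqref{e:sq} gives $a=1+(e-P)\bar z$, $b=\bar z-Pz$ and $\zeta=-hz$. Substitution in \eqref{e:m} gives the derivative. For $|P|=1$ we have $\bar u-Pu=\sqrt P\,\bigl(\overline{\sqrt Pu}-\sqrt Pu\bigr)$, and the bracket ranges over $\ii\RR$.
\end{proof}

For a continuous path of small $z(t)$, it follows that
\begin{equation}\label{e:mean}
H(z(t),T(t))=M(t)z(t),\qquad
M(t)=\int_0^1D_zH(\theta z(t),T(t))\,d\theta=D_zH(0,T(t))+O(|z(t)|).
\end{equation}

\begin{lemma}\label{l:prop}
Let $g$ be $C^1$ and transversal. Consider a differentiable alternative in which $\tilde X$ is similar to $X$. If $d_1=d_2=d_3$ at some time when $T$ is off the cylinder, the alternative is trivial.
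\end{lemma}
\begin{proof}
The set $E$ of times at which $d_1=d_2=d_3$ is closed. Near any $t_0\in E$, \eqref{e:chart} defines a differentiable $z(t)$ with $z(t_0)=0$ and $M(t)z(t)=0$. If $z(t)\ne0$, then $\det M(t)=0$. By \eqref{e:mean} there is thus $c>0$ such that, near $t_0$,
\begin{equation}\label{e:gap}
z(t)=0\qquad\text{or}\qquad |z(t)|\ge c\,\bigl||P(t)|^2-1\bigr| .
\end{equation}
By transversality, $T$ is on the cylinder at only finitely many times. On each complementary interval, \eqref{e:gap} shows that $E$ is open, so $E$ contains the interval or misses it.

Suppose that $E$ contains the interval on one side of a crossing time $t_0$. Then $z(t_0)=\dot z(t_0)=0$, so $z(t)=o(|t-t_0|)$. Since $|P|^2-1$ has a simple zero at $t_0$, \eqref{e:gap} forces $z=0$ on both sides. Hence $E=J$.
\end{proof}

\subsection{Indistinguishable shapes near the true trajectory}

\begin{proof}[Proof of Claim \ref{c:two}]
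Implied constants depend only on $X$ and $g$, and $\eta$ is taken small.

\emph{The ranges are close.} Rotate $(\tilde X,\tilde g)$ so that $\tilde R(0)=R(0)$. By \eqref{e:close}, the spatial bearings $v_i=Ry_i$ and $\tilde v_i=\tilde R\tilde y_i$ differ by at most $2\eta$. By admissibility and compactness, $\|v_i\times v_j\|$ is bounded below for $i\ne j$. In particular $\tilde X_i\ne\tilde X_j$.

The vectors $v_i(t)\times v_j(t)$ are orthogonal to $X_i-X_j$. They are not all parallel, since otherwise $T(J)$ would lie in a plane through $X_i$ and $X_j$. Fix two times at which they are independent. At both times $\tilde X_i-\tilde X_j$ is orthogonal to $\tilde v_i\times\tilde v_j$, so
\[
\tilde X_i-\tilde X_j=s_{ij}\,\bigl(X_i-X_j+O(\eta)\bigr),\qquad s_{ij}\in\RR\setminus\{0\}.
\]
Sum this around the triangle and divide by the coefficient $s$ of largest modulus. Up to scale, the only linear relation among the three true edges is that they sum to zero. Hence all $s_{ij}=s(1+O(\eta))$. Rescale $(\tilde X,\tilde g)$ so that $s=\pm1$. Then
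\[
\tilde Z_i\tilde v_i-\tilde Z_j\tilde v_j=s\,(Z_iv_i-Z_jv_j)+O(\eta),
\]
which gives $\tilde Z_i=sZ_i+O(\eta)$. Ranges are positive, so $s=1$.

Thus $d_i=\tilde Z_i/Z_i=1+O(\eta)$, and \eqref{e:chart} defines a continuous $z(t)=O(\eta)$. Since $\tilde g^{-1}\tilde X_i=d_iY_i+O(\delta)$, we obtain
\begin{equation}\label{e:noisy}
m(\tilde X)=M(t)z(t)+O(\delta)\qquad\text{for all }t.
\end{equation}

\emph{Each crossing gives a constraint.} Let $P_1\ne P_2$ be the values of $P$ at the two crossings, and let $3\theta\in(0,\pi/2]$ be the angle between $\Lambda(P_1)$ and $\Lambda(P_2)$. Around crossing $j$, fix a short time interval at whose endpoints $|P|^2-1$ has opposite signs. For small $\eta$, $\det M$ also has opposite signs there, so $M$ is singular at some time in the interval. At that time $M$ is close to the rank-one map $u\mapsto\bar u-P_ju$. If we choose first the interval and then $\eta$ small enough, its range is a line within angle $\theta$ of $\Lambda(P_j)$.

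By \eqref{e:noisy}, the constant $m(\tilde X)$ is within $O(\delta)$ of two lines through the origin that make an angle of at least $\theta$. Hence $m(\tilde X)=O(\delta)$.

Finally let $\delta=0$. At an endpoint of one of the intervals, $T$ is off the cylinder and $M$ is invertible, so $z=0$ there. Lemma \ref{l:prop} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Claim \ref{c:few}]
By realization, it is enough to solve $H(z,T(t))=\mu$ on $J$ for $\mu$ in a submanifold of dimension $2-k$ through $0$, with $z$ smooth in $(t,\mu)$ and $z=0$ for $\mu=0$. On any compact set of times when $T$ is off the cylinder, the implicit function theorem gives a unique small solution for every small $\mu$. This settles $k=0$.

Suppose there is one crossing, at $t_0$. Choose real linear coordinates $z=(u,v)$, $H=(H_1,H_2)$ and $\mu=(\mu_1,\mu_2)$ in which $D_zH(0,T(t_0))=\operatorname{diag}(0,1)$. Solve $H_2=\mu_2$ for $v$ and substitute in $H_1$. This leaves a scalar equation $\psi(u,t,\mu_2)=\mu_1$, where
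\[
\psi(0,t,0)=0,\qquad \psi_u(0,t,0)=\frac{\det D_zH(0,T(t))}{\partial_vH_2(0,T(t))}.
\]
The last expression has a simple zero at $t_0$. So at $(0,t_0,0)$ we have $\psi_u=\psi_t=\psi_{tt}=0$ and $\psi_{ut}\ne0$, which is a non-degenerate saddle in $(u,t)$.

The Morse lemma with parameters gives local coordinates $(\xi_1,\xi_2)$ on the $(u,t)$-plane, depending smoothly on $\mu_2$, in which $\psi=\chi(\mu_2)+\xi_1\xi_2$. Here $\chi$ is smooth and $\chi(0)=0$. For $\mu_2=0$ the curve $u=0$ is one of the axes, say $\xi_1=0$, and so $\partial_u\xi_1\ne0$. The equation $\xi_1=0$ therefore defines a smooth $u(t,\mu_2)$ with $u(t,0)=0$.

This solves the problem for $\mu=(\chi(\mu_2),\mu_2)$ on a fixed neighborhood of $t_0$. For small $\mu_2$, uniqueness off the cylinder shows that the solution joins smoothly with those on the rest of $J$.
\end{proof}

\subsection{Indistinguishable shapes in a narrow field of view}

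\begin{proof}[Proof of Claim \ref{c:main}(b)]
Since $\F$ is open and not wide, any two of its vectors have positive inner product. In particular $c_{ij}=y_i\cdot y_j>0$. For small $\mu>0$ we seek a triple $\tilde Y=(\mu py_1,\ \mu qy_2,\ y_3)$, with $p,q>0$, that is isosceles with apex $\tilde Y_3$ and has base $\mu$ times as long as its legs. After division by $\mu$ and $\mu^2$, the two conditions read
\[
2pc_{13}-\mu p^2=2qc_{23}-\mu q^2,\qquad
\|py_1-qy_2\|^2=1-2\mu pc_{13}+\mu^2p^2 .
\]
For $\mu=0$ they have the positive solution
\[
(p,q)=\frac{(c_{23},c_{13})}{\|c_{23}y_1-c_{13}y_2\|},
\]
whose denominator is non-zero because $y_1\ne y_2$. The Jacobian in $(p,q)$ is invertible there. Indeed, its first row is non-zero and annihilates $(p,q)$, while its second row takes the value $2$ on $(p,q)$.

The observed bearings form a compact set. So the implicit function theorem gives $\mu_0>0$ and a positive solution for all $\mu<\mu_0$ that depends smoothly on the bearings. For each such $\mu>0$ the triangle $\tilde Y(t)$ has constant shape, and realizing it gives an alternative. Different $\mu$ give different shapes.
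\end{proof}

\subsection{Excluding all other shapes in a wide field of view}

We say that an admissible path $(R^0,T^0)$ \emph{excludes} a set of shapes if there is $\eta>0$ such that no admissible trajectory with $\sup\|T-T^0\|<\eta$ has an alternative with shape in that set. Orientation plays no role in this. Replacing $R(t)$ by $R^0(t)$ rotates both $(Y_i)$ and $(d_iY_i)$, and changes neither the $d_i$ nor the shapes. We may therefore assume that $Y(t)$ is uniformly close to its value on the reference path.

We first exclude the shapes near any given triangle, using distant views. We then exclude all thin triangles, using the width of $\F$, and conclude by compactness.

\subsubsection*{A planar model}

Let $f(z)=z^2+\bar z$ and $\rho=\exp(2\pi\ii/3)$. Then $f(\rho z)=\bar\rho f(z)$ and $Df(z)u=2zu+\bar u$, with determinant $4|z|^2-1$. The zeros of $f$ are $0$ and $r_j=-\rho^j$, $j=0,1,2$, and all four are non-degenerate. Define the segments
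\[
L_j=\bar\rho^{\,j}[-1,0],\qquad S_j=\rho^j[-1,0].
\]
From $f(u+\ii v)=u^2-v^2+u+\ii v(2u-1)$ we find
\[
f^{-1}(L_0)=S_0\ \cup\ \bigl\{\tfrac12\pm\ii v:\ \tfrac{\sqrt3}2\le v\le\tfrac{\sqrt7}2\bigr\}.
\]
By symmetry, $f^{-1}(L_j)$ consists of three segments at mutual distance at least $1$. One is $S_j$, which joins $0$ to $r_j$ and on which $|f|\le1/4$. Each of the other two contains exactly one zero $r_k$, with $k\ne j$, and is mapped homeomorphically onto $L_j$.

Put $\nu=1/100$. Since $f$ is proper, we can fix $\eta_0\in(0,1/4)$ with two properties. If $f(z)$ is within $\eta_0$ of $L_j$, then $z$ is within $\nu$ of $f^{-1}(L_j)$. If $|f(z)|\le\eta_0$, then $z$ is within $\nu$ of a zero.

A continuous path $z(t)$ \emph{tracks} $w(t)$ if $|f(z(t))-w(t)|\le\eta_0$ throughout. A \emph{round trip} on $L_j$ is a path in $L_j$ from $0$ to the other endpoint and back. For each $k\ne j$, a round trip on $L_j$ has an exact lift under $f$ that starts and ends at $r_k$.

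\begin{lemma}\label{l:trip}
While $w(t)\in L_j$, a path that tracks $w$ stays within $\nu$ of a single segment of $f^{-1}(L_j)$. A path that tracks a round trip on $L_j$ starts and ends within $\nu$ of the same zero $r_k$, and $k\ne j$.
\end{lemma}
\begin{proof}
The first statement follows from connectedness. In a round trip the segment cannot be $S_j$. Indeed, $|f|<1/2$ within $\nu$ of $S_j$, whereas $|f|\ge3/4$ at the turning time. Each of the other segments is near only one zero.
\end{proof}

\subsubsection*{Distant views}

Let $x$ be any reference triple, and let $m$ be its shape coordinate. For $\lambda>0$, $q\in\CC^3$ and $z\in\CC$, set
\[
V_i(q)=(x_i+\lambda^2q_i,\ 1/\lambda),\qquad
Y_i(z,q)=\bigl(1+2\lambda^2\Re(\bar zx_i)\bigr)V_i(q).
\]
We work on the set where $|z|\le3$ and all $|q_i|\le2$. For small $\lambda$ the three rays are distinct and lie in $\F$. For fixed $\lambda$, the map $(\kappa,z,q)\mapsto\kappa Y(z,q)$ gives smooth local coordinates on triples: the rays determine $q$, and the depths then determine $\kappa$ and $z$.

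Write $q_i=q'+q''x_i-W(q)\bar x_i$, which defines a linear function $W$. By \eqref{e:sq}, the triple $Y(z,q)$ has
\[
a=1+O(\lambda^2),\qquad b=\lambda^2(\bar z-W(q))+O(\lambda^4),\qquad\zeta=\lambda z .
\]
Hence
\begin{equation}\label{e:G}
G_\lambda(z,q)\doteq\lambda^{-2}m(Y(z,q))=f(z)-W(q)+O(\lambda^2).
\end{equation}
The function $G_\lambda$ extends smoothly to $\lambda=0$, and the estimate holds uniformly together with first derivatives in $(z,q)$.

\begin{lemma}\label{l:far}
There is $\eta_1>0$ such that the following holds for all small $\lambda$. Let $w(t)$ be a path in $L_0\cup L_1\cup L_2$ that starts at $0$. Let $q(t)$ be continuous, with $|q_i|\le2$ and $|W(q)-w|\le\eta_1$. Let $\tilde Y_i(t)$ be continuous positive multiples of $V_i(q(t))$ that form a triple of constant shape $\tilde m$, with $|\tilde m|\le\eta_1\lambda^2$. Then $\tilde Y(t)$ is a multiple of $Y(\tilde z(t),q(t))$, where $|\tilde z|<3$ and $\tilde z$ tracks $w$.
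\end{lemma}
\begin{proof}
At the initial time, the equation $G_\lambda(z,q)=\tilde m/\lambda^2$ differs from $f(z)=0$ by at most $2\eta_1+O(\lambda^2)$ in $C^1$. Fix $\eta_1\le\eta_0/3$ small enough that, for small $\lambda$, it has a non-degenerate solution near each of the four zeros of $f$.

There are no other solutions, even outside our chart. By \eqref{e:m}, prescribing the shape on three given rays amounts to
\[
\bar ab+\zeta^2=\tilde m\,(|a|^2+|b|^2+2|\zeta|^2),
\]
a pair of real homogeneous quadratic equations in the three depths. We have found four transversal intersections of these two conics. Conics with a common component have at most one transversal intersection, so these two have no common component. By B\'ezout's theorem they have no further common point. Thus $\tilde Y$ starts at one of the four solutions.

As long as the depths remain in the disk $|\tilde z|\le3$, \eqref{e:G} gives $|f(\tilde z)-w|\le2\eta_1+O(\lambda^2)\le\eta_0$. On the boundary of the disk $|f|\ge6$, while $|w|\le1$. So the depths never reach the boundary.
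\end{proof}

\begin{lemma}\label{l:other}
Every triangle shape other than that of $X$ has a neighborhood that is excluded by some admissible path.
\end{lemma}
\begin{proof}
Let $x$ represent the shape in question, so that $0<|m(X)|<1/2$. Let $w$ consist of round trips on $L_0$, $L_1$ and $L_2$ in succession. Put $q_i=-w\bar x_i$, so that $W(q)=w$.

We first check that the true triangle can be seen along the rays $V_i(q(t))$. The triple $(1+2\lambda\Re(\bar\xi x_i))V_i(q)$ has $a=1+O(\lambda)$, $b=O(\lambda)$ and $\zeta=\xi$. Its shape is a smooth function of $(\xi,q,\lambda)$ that equals $\xi^2/(1+2|\xi|^2)$ at $\lambda=0$. This is a local diffeomorphism from $\xi\ne0$ onto $0<|m|<1/2$. For small $\lambda$, the implicit function theorem gives a continuous $\xi(t)$ for which the shape is exactly $m(X)$. Fix such a $\lambda$ and realize these triples, with landmarks $X$, as an admissible path.

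The rays of every sufficiently close trajectory satisfy the hypotheses of Lemma \ref{l:far}. An alternative with $|m(\tilde X)|\le\eta_1\lambda^2$ would thus give a path that tracks all three round trips. By Lemma \ref{l:trip}, each trip would start and end near the same $r_k$, with $k\ne0,1,2$. This is impossible.
\end{proof}

\begin{lemma}\label{l:true}
There are a neighborhood $U$ of the shape of $X$ and an admissible path such that the following holds for every sufficiently close trajectory. In any alternative with shape in $U$, the triangle $\tilde X$ is similar to $X$, and $d_1=d_2=d_3$ at some time when $T$ is off the cylinder.
\end{lemma}
\begin{proof}
Take $x$ similar to $X$. Define a path $z^0(t)$ in four stages, separated by times $t_1<t_2<t_3$:
\begin{enumerate}
\item starting at $r_0$, follow exact lifts of round trips on $L_1$ and $L_2$;
\item move along $S_0$ from $r_0$ to $0$;
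\item move along $S_1$ from $0$ to $r_1$;
\item starting at $r_1$, follow exact lifts of round trips on $L_0$ and $L_2$.
\end{enumerate}
Let $w=f(z^0)$. By \eqref{e:G} and the implicit function theorem, there is a continuous $w_\lambda=w+O(\lambda^2)$ such that $q_i^0=-w_\lambda\bar x_i$ satisfies $G_\lambda(z^0,q^0)=0$. The triples $Y(z^0,q^0)$ have the shape of $X$, and we realize them as an admissible path.

Fix $\lambda$ small enough for the uniform estimates below. Every sufficiently close trajectory then has coordinates $(z(t),q(t))$ with
\[
|z-z^0|<\nu,\qquad |q_i|\le2,\qquad |W(q)-w|\le\eta_1,\qquad G_\lambda(z,q)=0 .
\]
Let $U=\{|m|<\eta_1\lambda^2\}$. By Lemma \ref{l:far}, an alternative with shape $\tilde m\in U$ gives a path $\tilde z$ that tracks $w$.

Apply Lemma \ref{l:trip}. The first stage forces $\tilde z(t_1)$ to be within $\nu$ of $r_0$, and the last stage forces $\tilde z(t_3)$ to be within $\nu$ of $r_1$. So $\tilde z$ stays within $\nu$ of $S_0$ on $[t_1,t_2]$, and within $\nu$ of $S_1$ on $[t_2,t_3]$. Since $w(t_2)=0$, the point $\tilde z(t_2)$ is within $\nu$ of a zero of $f$. That zero is near both $S_0$ and $S_1$, so it is $0$.

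Integrate $D_zG_\lambda$ along the segment from $z$ to $\tilde z$. With $p=-(z+\tilde z)$, this gives a continuous family of real-linear maps $B(t)$ such that
\begin{equation}\label{e:B}
\tilde m/\lambda^2=B(t)(\tilde z-z),\qquad B(t)u=\bar u-p(t)u+O(\lambda^2|u|).
\end{equation}
In particular $\det B=|p|^2-1+O(\lambda^2)$.

On $[t_1,t_2]$ the path $p$ stays within $2\nu$ of the segment $[0,2]$, and it moves from near $2$ to near $0$. So $B$ is singular at some time. At that time $|p|=1+O(\lambda^2)$ and $|\arg p|\le3\nu$. By Lemma \ref{l:cyl}, the range of $B$ is a line within angle $2\nu$ of $\Lambda(1)$. In the same way, at some time in $[t_2,t_3]$ the range of $B$ is a line within angle $2\nu$ of $\Lambda(\rho)$. The lines $\Lambda(1)$ and $\Lambda(\rho)$ meet at $\pi/3$, so the two ranges are distinct. Both contain $\tilde m$, and hence $\tilde m=0$.

At $t_1$ the map $B$ is invertible, so \eqref{e:B} gives $\tilde z=z$, that is, $d_1=d_2=d_3$. The derivative $D_zG_\lambda(z,q)$ is also invertible at $t_1$. It is the derivative of shape with respect to projective depth, as in Lemma \ref{l:cyl} but in another chart. Therefore $T(t_1)$ is off the cylinder.
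\end{proof}

\subsubsection*{Thin triangles}

The admissible poses form a path-connected set. To see this, note that backing the camera along its optical axis keeps all $Y_i$ in the convex cone $\F$. Given any path in $\SE(3)$ between two poses, backing up far enough brings the landmarks into $\F$ along the whole path. So the open set of poses with all $Y_i\in\F$ is connected. The admissible poses are obtained by removing those whose center lies on a line through two landmarks. These form three closed submanifolds of codimension two, whose removal preserves connectedness.

\begin{lemma}\label{l:thin}
If $\F$ is wide, there are $\theta_0>0$ and an admissible path that excludes all collinear triples and all triangles with an angle smaller than $\theta_0$.
\end{lemma}
\begin{proof}
For each $i$, with $\{i,j,k\}=\{1,2,3\}$, we construct an admissible pose such that
\begin{equation}\label{e:obtuse}
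y_j\cdot y_k<0,\qquad y_i\cdot y_j>0,\qquad y_i\cdot y_k>0 .
\end{equation}
Move the camera center along the extension of the median from $X_i$, starting at the midpoint of $X_jX_k$. The angle between $y_j$ and $y_k$ decreases strictly from $\pi$ to $0$, and $y_i$ lies strictly between them. When that angle is $\pi/2$, the other two angles are acute. So \eqref{e:obtuse} holds slightly earlier. Being wide and convex, $\F$ contains a planar sector of angle greater than $\pi/2$, and we can orient the camera so that the three bearings lie in it.

Take an admissible path through these three poses and through a fourth whose center is off the plane of $X$. Near the fourth pose the bearings are linearly independent, which excludes collinear triples.

If the lemma fails for this path, there is a sequence of trajectories converging to it, with alternatives whose smallest angles tend to $0$. After passing to a subsequence and relabeling, the angles at $\tilde X_1,\tilde X_2,\tilde X_3$ tend to $\beta,\pi-\beta,0$, where $0\le\beta\le\pi/2$.

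Suppose $\beta=0$, and consider the fourth pose. Along a subsequence, all three edges become parallel to one unit vector in the camera frame. That vector lies in each of the three planes $\operatorname{span}(y_i,y_j)$. But these planes meet only at $0$, since the bearings are independent.

Suppose $\beta>0$, and consider the pose \eqref{e:obtuse} with $i=1$. Scale each alternative so that $\|\tilde X_1-\tilde X_2\|=1$. Since $y_1$ and $y_2$ are independent, the ranges $(\tilde Z_1,\tilde Z_2)$ converge along a subsequence to a non-negative pair $(Z_1^*,Z_2^*)\ne(0,0)$. By the law of sines $\|\tilde X_3-\tilde X_1\|\to\infty$. So the unit vector from the first landmark to the third tends to $y_3$ in the camera frame, and
\[
\cos\beta=(Z_2^*y_2-Z_1^*y_1)\cdot y_3<0 .
\]
This contradicts $\beta\le\pi/2$.
\end{proof}

\begin{proof}[Proof of Claim \ref{c:main}(a)]
Take $\theta_0$ from Lemma \ref{l:thin} and the open set $U$ from Lemma \ref{l:true}. The shapes outside $U$ whose angles are all at least $\theta_0$ form a compact set. Cover it by finitely many neighborhoods from Lemma \ref{l:other}. Join the corresponding paths, and those of Lemmas \ref{l:true} and \ref{l:thin}, into one admissible path $(R^0,T^0)$. Let $\eta$ be the least of the finitely many tolerances.

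If \eqref{e:tube} holds, an alternative to $g$ gives an alternative to $g\circ\tau$. Its shape must lie in $U$. By Lemma \ref{l:true}, $\tilde X$ is similar to $X$, and $d_1=d_2=d_3$ at a time when $T$ is off the cylinder. If $g$ is $C^1$ and transversal, Lemma \ref{l:prop} shows that every differentiable alternative is trivial.

Finally, admissibility, transversality and \eqref{e:tube} with $\tau(s)=t_fs$ are $C^1$-open conditions. Smoothing the reference path and perturbing it by Sard's theorem gives a trajectory that satisfies all three.
\end{proof}

\subsection{Indistinguishable trajectories with inertial data}

\begin{proof}[Proof of Claim \ref{c:imu}]
An element of $\I_\epsilon$ gives a differentiable alternative, with camera pose $\tilde g=\tilde g_b\tilde g_{cb}^{-1}$. The element has the form \eqref{e:form} exactly when this alternative is trivial: take $g_B=\bar g$ and $g_A=g_{cb}^{-1}\sigma^{-1}(\tilde g_{cb})$.

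(a) The first statement now follows from Claim \ref{c:main}(a). For the second, the angular velocities of the two cameras are $R_{cb}\omega$ and $\tilde R_{cb}(\omega+\omega_b-\tilde\omega_b)$. Hence, in operator norm,
\[
\Bigl\|\frac{d}{dt}\bigl(\tilde RR^T\bigr)\Bigr\|\le
\|\tilde R_{cb}-R_{cb}\|\,\|\omega\|+\|\tilde\omega_b(0)-\omega_b(0)\|+2\epsilon t .
\]
Integration shows that \eqref{e:prior} implies \eqref{e:close} with $\delta=0$, and Claim \ref{c:two} applies.

For (b) and (c), keep the true alignment. Given a smooth alternative $\tilde g$, define its biases by \eqref{e:imu}. The changes in $\dot\alpha_b$, $\dot\omega_b$ and $\ddot\omega_b$ are smooth functions of $g$, $\tilde g$ and their first three derivatives, and they vanish when $\tilde g=g$. They are therefore $O(\|\tilde g-g\|_{C^3})$. Since the true biases leave a margin of $\epsilon/2$, there is $c'>0$ such that every smooth alternative with $\|\tilde g-g\|_{C^3}\le c'\min(\epsilon,1)$ gives an element of $\I_\epsilon$.

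(b) Claim \ref{c:few} provides a smooth curve of alternatives, with parameter $\mu$, along which $\|\tilde g-g\|_{C^3}=O(|\mu|)$ and $|m(\tilde X)|$ is at least a positive constant times $|\mu|$. Take $\mu$ to be a small multiple of $\epsilon$.

(c) Let $Q_\theta\in\SE(3)$ be the rotation by $\theta$ about a line that contains all the landmarks. For any smooth function $\theta(t)$, the trajectory $\tilde g=Q_{\theta(t)}g$ has the same bearings as $g$. It gives an element of $\I_\epsilon$ whenever $\|\theta\|_{C^3}$ is small enough. If $\theta$ is not constant, neither is $\tilde RR^T$, so the alternative is not trivial.
\end{proof}

\end{document}
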